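\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=22mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Asymptotic minimax risk for nearly singular Gaussian kernel matrices\\
under partial Gaussian noise in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aishima showed that the Gaussian kernel matrix of a fixed number $n$ of signals can be recovered
from partially noisy data as the dimension $d$ grows, provided that its limit is singular and the
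noiseless block of the limit is not. We determine how far this extends to nearly singular matrices
and growing $n$. The signals are arbitrary. A known subset of them is observed exactly, and the
others, at least two, carry independent isotropic Gaussian noise of a common unknown level in a known
bounded interval. The only structural assumption is that the Schur complement of the noiseless block
in the true kernel matrix has an eigenvalue at most $\varepsilon$.
For $d^{k}\ll n\le d^{k+1-\delta}$, with a fixed integer $k\ge0$ and fixed $\delta>0$, we prove that
the minimax entrywise risk converges to $(1-e^{-t})/2$, where $t$ is the $\varepsilon$-quantile of
the gamma distribution with shape $k+1$, capped at the largest admissible noise level.
For small $\varepsilon$, this limit has order $\varepsilon^{1/(k+1)}$.
Moreover, the risk vanishes along every sequence $\varepsilon\to0$ if and only if $n$ is
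polynomially bounded in $d$. The upper bound is attained by a new estimator based on a nonsymmetric
Schur complement.
\end{abstract}

\noindent
{\em Keywords}: Gaussian kernel, smallest eigenvalue, Schur complement, minimax risk, noise level estimation

\noindent
{\em MSC}: 62C20, 62H12, 60B20, 15A18, 65F55

\section{Introduction}
High dimensional noise shrinks the off-diagonal entries of a Gaussian kernel matrix by a factor that
depends on the noise level. When the level is unknown, undoing this bias requires some information
on the signals. This paper determines how much information is carried by one small eigenvalue.

We first fix the notation. The symbol $\|\cdot\|$ is the norm of a vector or the operator norm,
$\|\cdot\|_{\max}$ is the largest modulus of an entry, $s_{\min}$ is the smallest singular value,
and $\preceq$ is the positive semidefinite order. For a list $X=(x_1,\ldots,x_n)$ of vectors in
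$\R^d$ and a scale $c_d>0$, the Gaussian kernel matrix is
\begin{align}\label{eq:gram}
[K(X)]_{ij}=\exp\left(-\frac{\|x_i-x_j\|^2}{c_d}\right)\qquad(1\le i,j\le n).
\end{align}
We wish to estimate $K(S)$ for signals $S=(s_1,\ldots,s_n)$, of which the first $\ell$ are observed
exactly and the rest with noise.

The form of the bias is due to El Karoui~\cite{Karoui}. Aishima~\cite{Aishima} removed it, for fixed
$n$ and $d\to\infty$, by means of the smallest eigenvalue of the Schur complement of the noiseless
block of $K(X)$. That estimator is strongly consistent if the corresponding eigenvalue $\nu(S)$ for
$K(S)$ tends to zero. For fixed $n$, a singular limit means that two signals merge. Remark~1
of~\cite{Aishima} acknowledges that this is exceptional, and points to nearly singular matrices and
to $n\to\infty$ as the situations of real interest. These are the situations studied here.

In other work on the bias, a doubly stochastic normalization of the kernel matrix was shown to be
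insensitive to noise~\cite{LCK}, and the clean distances themselves are recovered in~\cite{LC,LKL}.
These results allow much more general noise than ours, but the recovery of distances rests on a low
dimensional geometry in which the signals have close neighbors. A small value of $\nu(S)$ does not
imply that any two signals are close; see Remark~\ref{rem:example}. Minimax estimation of a noise
level has been studied under conditions on the smoothness of the signal density~\cite{BM}, and for a
known signal law~\cite{Shen}.

Our purpose is to find the best accuracy that any estimator can guarantee from the condition
$\nu(S)\le\varepsilon$ alone. Suppose that at least two vectors carry isotropic Gaussian noise of a
common unknown level, at most $\Theta$ in the normalization of Section~\ref{sec:setting}, and that
$d^k\ll n\le d^{k+1-\delta}$. We show that the minimax entrywise risk tends to
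\begin{align}\label{eq:intro}
\frac{1-e^{-\min\{t,\Theta\}}}{2},\qquad\text{where}\qquad
e^{-t}\sum_{j>k}\frac{t^j}{j!}=\varepsilon .
\end{align}
The case $k=0$ includes fixed $n$. For small $\varepsilon$, the risk is therefore $\varepsilon/2$ in
the regime of~\cite{Aishima}, has order $\varepsilon^{1/2}$ between $d$ and $d^2$, has order
$\varepsilon^{1/3}$ between $d^2$ and $d^3$, and so on. The estimator of~\cite{Aishima} can be
inconsistent once $n\gg d$, even if $\nu(S)=0$. We construct one that is consistent whenever
$\nu(S)\to0$ and $n$ is polynomial in $d$, and prove that no estimator has this property for
superpolynomial $n$. We know of no earlier minimax result under this condition.

The lower bound is the easier half. It moves a Gaussian component from the noise to the signal, a
familiar device in deconvolution~\cite{BM,Shen}. The series in~\eqref{eq:intro} is an instance of the
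known fact that, for independent isotropic data, the high degree part of a kernel acts as a multiple
of the identity~\cite{GMMM,MMM}. The main contribution is the matching upper bound, which shows that
no arrangement of the signals is worse than this example. Our estimator borrows four devices:
deconvolution kernels~\cite{SC}, the splitting of a Gaussian observation into two independent
copies~\cite{LDWR}, Nystr\"om subsampling~\cite{RCR}, and the use of asymmetry to avoid eigenvalue
bias~\cite{CCF,BCLL}. The last of these was developed for the leading eigenvalues of low rank
signals. We need it for the smallest eigenvalue of a matrix with no rank, gap or incoherence
condition, and Theorem~\ref{thm:asym} provides such a version.

Section~\ref{sec:setting} sets up the model and the risk. Section~\ref{sec:lower} proves the lower
bound. Section~\ref{sec:upper} constructs the estimator and arrives at the main result,
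Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Problem setting for minimax analysis in high dimension}\label{sec:setting}
After multiplying all vectors by $(2/c_d)^{1/2}$, we may take $c_d=2$ in~\eqref{eq:gram}. Write
$\NN_t$ for the normal distribution $N(0,td^{-1}I_d)$. The signals $s_1,\ldots,s_n\in\R^d$ are
deterministic and need not be bounded. They may depend on $d$, as may $n$ and $\ell$.

\begin{assumption}\label{as:model}
For a known $\ell$ with $0\le\ell\le n-2$, the data are
\begin{align*}
x_i=s_i\quad(i\le\ell),\qquad x_i=s_i+\xi_i\quad(i>\ell),
\end{align*}
where the $\xi_i$ are independent with law $\NN_\theta$. The level $\theta\in[0,\Theta]$ is unknown,
and $\Theta>0$ is a known constant.
\end{assumption}

This assumption is in force throughout. In the notation of~\cite{Aishima}, $\theta$ corresponds to
$2\gamma^{-1}\bar\sigma^2$.

Let $\HH$ be the complex $L^2$ space of the standard Gaussian measure on $\R^d$, with inner product
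written $f^*g$. Define $\phi(x)\in\HH$ by $\phi(x)(\omega)=e^{\ii\omega^\top x}$. Then
$\phi(x)^*\phi(y)=e^{-\|x-y\|^2/2}$, so $\|\phi(x)\|=1$ and $\phi$ is $1$-Lipschitz. Partition $K(S)$
into blocks with $K_{11}$ of order $\ell$, and let $P$ be the orthogonal projector onto the orthogonal
complement of $\phi(s_1),\ldots,\phi(s_\ell)$. Our measure of near singularity is
\begin{align}\label{eq:nu}
\nu(S)=\lambda_{\min}\bigl(K_{22}-K_{21}K_{11}^{\dagger}K_{12}\bigr)
=\min_{\|v\|=1}\Bigl\|\sum_{i>\ell}v_iP\phi(s_i)\Bigr\|^2\in[0,1],
\end{align}
where $\dagger$ is the pseudoinverse. For $\ell=0$, it is the smallest eigenvalue of $K(S)$.

Estimators may be randomized. Their worst case risks are
\begin{align*}
r_d(\widehat K,\varepsilon)=\sup\E\|\widehat K-K(S)\|_{\max},\qquad
r_d(\widehat\theta,\varepsilon)=\sup\E|\widehat\theta-\theta|,
\end{align*}
where the suprema are over all $S$ with $\nu(S)\le\varepsilon$ and all $\theta\in[0,\Theta]$. The
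infima over all estimators are denoted by $R_d^{K}(\varepsilon)$ and $R_d^{\theta}(\varepsilon)$.
For a fixed integer $k\ge0$ and for $\varepsilon\ge0$, put
\begin{align*}
F_k(t)=e^{-t}\sum_{j>k}\frac{t^j}{j!},\qquad
t_k(\varepsilon)=\max\{t\in[0,\Theta]: F_k(t)\le\varepsilon\}.
\end{align*}
Here $F_k$ is the distribution function of the gamma law with shape $k+1$. The function $t_k$ is
nondecreasing and uniformly continuous, with $t_k(0)=0$.

An event holds \emph{with overwhelming probability} (w.o.p.) if, for each $D>0$, it fails with
probability at most $d^{-D}$ for all large $d$. Polynomially many such events hold simultaneously
w.o.p. We write $U\lesssim V$ if $U\le(\log d)^CV$ w.o.p.\ for some constant $C$. Constants and
thresholds on $d$ depend only on quantities declared fixed, so all statements are uniform in $S$,
$\theta$ and $\ell$.

For $g\sim\NN_t$ with $t\le2\Theta$, we use the Gaussian Poincar\'e inequality
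\begin{align}\label{eq:poincare}
\E|f(g)-\E f(g)|^2\le\frac td\,\E\|\nabla f(g)\|^2
\end{align}
and the bound $\PP(|f(g)-\E f(g)|>r)\le2e^{-dr^2/(4\Theta\Lambda^2)}$ for real $\Lambda$-Lipschitz
$f$~\cite[Theorems~3.20 and~5.6]{BLM}. Together they give
\begin{align}\label{eq:conc}
\bigl|f(g)-(\E f(g)^2)^{1/2}\bigr|\lesssim\Lambda d^{-1/2}
\qquad\text{for nonnegative $\Lambda$-Lipschitz $f$.}
\end{align}
A first consequence is the bias formula of~\cite{Karoui,Aishima} in a uniform version.

\begin{proposition}\label{prop:bias}
Let $\chi_{ij}=\frac12(\mathbf 1_{i>\ell}+\mathbf 1_{j>\ell})$. For $i\ne j$,
\begin{align*}
\bigl|[K(X)]_{ij}-e^{-\chi_{ij}\theta}[K(S)]_{ij}\bigr|\lesssim d^{-1/2}.
\end{align*}
\end{proposition}
\begin{proof}
We have $x_i-x_j=s_i-s_j+g$ with $g\sim\NN_{2\chi_{ij}\theta}$. The norm of this vector is
$1$-Lipschitz in $g$ and has mean square $\|s_i-s_j\|^2+2\chi_{ij}\theta$. Apply~\eqref{eq:conc} and
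the fact that $r\mapsto e^{-r^2/2}$ is $1$-Lipschitz.
\end{proof}

\section{Lower bound for all estimators of a nearly singular kernel matrix}\label{sec:lower}
The lower bound needs sufficiently many samples, but no upper limit on their number.

\begin{assumption}\label{as:lower}
Either $k=0$, or $n/d^k\to\infty$ as $d\to\infty$.
\end{assumption}

\subsection{Asymptotic analysis: near singularity of Gaussian signals}
The function $F_k$ enters both bounds through the following classical spectrum.

\begin{lemma}\label{lem:spectrum}
Let $s\in\R^d$, $t\in[0,\Theta]$, $g\sim\NN_t$ and $\Sigma=\E\,\phi(s+g)\phi(s+g)^*$, so that
$\tr\Sigma=1$. Remove the $\binom{d+k}{k}$ largest eigenvalues of $\Sigma$. Each remaining eigenvalue
is at most $(\Theta/d)^{k+1}$, and their sum is $F_k(t)+o(1)$, uniformly in $s$ and $t$.
\end{lemma}
\begin{proof}
The nonzero eigenvalues of $\Sigma$ are those of the integral operator of the Gaussian kernel with
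respect to the law of $s+g$. For one coordinate, they are $(1-\rho)\rho^j$, $j\ge0$, with
\begin{align*}
\rho=\frac{\sqrt{1+4t/d}-1}{\sqrt{1+4t/d}+1};
\end{align*}
see~\cite[\S4.3.1]{RW}. Taking tensor products, $\Sigma$ has the eigenvalues $(1-\rho)^d\rho^j$ with
multiplicities $\binom{d+j-1}{j}$. The multiplicities for $j\le k$ add up to $\binom{d+k}{k}$. We have
$\rho\le t/d$ and $d\rho=t+O(1/d)$. Hence
$\binom{d+j-1}{j}(1-\rho)^d\rho^j=e^{-t}t^j/j!+o(1)$ for $j\le k$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:gauss}
Fix $t\in(0,\Theta]$ and $\varepsilon>F_k(t)$, and let $G=(g_1,\ldots,g_n)$ consist of independent
$\NN_t$ vectors. Under Assumption~\ref{as:lower}, $\PP(\nu(G)\le\varepsilon)\to1$.
\end{lemma}
\begin{proof}
For $k=0$, take $v_{n-1}=-v_n=2^{-1/2}$ in~\eqref{eq:nu}. This gives
$\nu(G)\le1-[K(G)]_{n-1,n}$, which tends to $1-e^{-t}=F_0(t)$ in probability.

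For $k\ge1$, let $Q$ project onto the orthogonal complement of $\phi(g_1),\ldots,\phi(g_{n-1})$. We can
write $Q\phi(g_n)=\sum_{i>\ell}v_iP\phi(g_i)$ with $v_n=1$, so $\nu(G)\le\|Q\phi(g_n)\|^2$.
By~\eqref{eq:conc}, conditionally on $Q$, the right side equals $\tr(Q\Sigma)+o(1)$ w.o.p., where
$\Sigma$ is as in Lemma~\ref{lem:spectrum} with $s=0$. For a unit eigenvector $f$ of $\Sigma$ with
eigenvalue $\lambda>0$, the vector
\begin{align*}
\bar f=\frac1{(n-1)\lambda}\sum_{i<n}\phi(g_i)\phi(g_i)^*f
\end{align*}
satisfies $Q\bar f=0$, $\E\bar f=f$ and $\E\|\bar f-f\|^2\le1/((n-1)\lambda)$. Hence
$\lambda\,\E\|Qf\|^2\le1/(n-1)$. In the expansion $\tr(Q\Sigma)=\sum\lambda\|Qf\|^2$, the leading
$\binom{d+k}{k}$ terms thus have total expectation at most $\binom{d+k}{k}/(n-1)\to0$. The other
terms add up to at most $F_k(t)+o(1)$.
\end{proof}

\subsection{Two models that generate the same data}

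\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:model} and~\ref{as:lower}, for each fixed $\varepsilon>0$, all estimators
satisfy
\begin{align*}
\liminf_{d\to\infty}\bigl(r_d(\widehat K,0)+r_d(\widehat K,\varepsilon)\bigr)\ge1-e^{-t_k(\varepsilon)},
\qquad
\liminf_{d\to\infty}\bigl(r_d(\widehat\theta,0)+r_d(\widehat\theta,\varepsilon)\bigr)\ge t_k(\varepsilon).
\end{align*}
\end{theorem}
\begin{proof}
Fix $0<t<t_k(\varepsilon)$ and let $G$ be as in Lemma~\ref{lem:gauss}. The data $X=G$ arise in both of
the following ways:
\begin{itemize}
\item[(a)] the signals are $G$, and $\theta=0$;
\item[(b)] the signals are $(g_1,\ldots,g_\ell,0,\ldots,0)$, the level is $\theta=t$, and $\xi_i=g_i$.
\end{itemize}
In (b), the last two signals coincide, so $\nu=0$ and the true $(n-1,n)$ entry is $1$. In (a), the
event $\mathcal E=\{\nu(G)\le\varepsilon\}$ has probability tending to one. Averaging over the signals
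in each model, we obtain
\begin{align*}
r_d(\widehat K,0)+r_d(\widehat K,\varepsilon)
&\ge\E\Bigl[\mathbf 1_{\mathcal E}\bigl(|\widehat K_{n-1,n}-1|+|\widehat K_{n-1,n}-[K(G)]_{n-1,n}|\bigr)\Bigr]\\
&\ge\E\bigl[\mathbf 1_{\mathcal E}(1-[K(G)]_{n-1,n})\bigr]\longrightarrow1-e^{-t}.
\end{align*}
The same argument with $|\widehat\theta-t|+|\widehat\theta|\ge t$ applies to the noise level. Finally,
let $t$ increase to $t_k(\varepsilon)$.
\end{proof}

\begin{remark}\label{rem:old}
The estimator of~\cite{Aishima} divides the off-diagonal entries of the noisy block of $K(X)$ by
$1-\nu(X)$. In model (b) with $n/d\to\infty$, Lemma~\ref{lem:gauss} gives
$1-\nu(X)\ge e^{-t}(1+t)-o(1)$ in probability. The estimate of the $(n-1,n)$ entry is then at most
$1/(1+t)+o(1)$, whereas the true entry is $1$. A different estimator is therefore needed for $n\gg d$.
\end{remark}

\section{Proposed estimator with asymptotic analysis for polynomially many samples}\label{sec:upper}
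Sections~\ref{sec:tool}--\ref{sec:estimator} use the following assumption instead of
Assumption~\ref{as:lower}.

\begin{assumption}\label{as:upper}
For a fixed $\delta\in(0,1)$ and all large $d$, we have $n\le d^{k+1-\delta}$.
\end{assumption}

Put $\eta=d^{-\delta/4}$. The plan is as follows. For a trial level $u\le\theta$, the data can be
viewed as signals perturbed at level $\theta-u$ and then observed with noise of the known level $u$.
We estimate the smallest eigenvalue $\mu_u$ of a projected kernel matrix of the perturbed signals. The
projection removes enough directions to make $\mu_u$ estimable, but so few that
$\mu_u\ge F_k(\theta-u)-o(1)$. Each $u$ thus yields the upper bound $u+t_k(\mu_u)$ on $\theta$, up to
$o(1)$. For $u$ close to $\theta$, this bound is at most $\theta+t_k(\nu(S))+o(1)$.

\subsection{Existing concentration inequality for sums of operators}\label{sec:tool}
Let $Y_i$ be finitely many independent, centered, self-adjoint Hilbert--Schmidt operators with
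$\|Y_i\|\le a$, and let $V=\sum_i\E Y_i^2$ satisfy $\|V\|\le v$. The intrinsic Bernstein inequality
states that
\begin{align}\label{eq:bernstein}
\PP\Bigl(\Bigl\|\sum_iY_i\Bigr\|>r\Bigr)\le8\Bigl(1+\frac{\tr V}{v}\Bigr)
\exp\Bigl(-\frac{r^2/2}{v+ar/3}\Bigr)\qquad(r\ge\sqrt v+a/3).
\end{align}
This is~\cite[Theorem~7.7.1]{Tropp} applied to $\pm Y_i$, with $V$ enlarged by a rank one term to have
norm $v$. It passes to separable Hilbert spaces through finite dimensional compressions. We use it in
the following standard form.

\begin{lemma}\label{lem:chernoff}
Let $W_i$ be finitely many independent positive semidefinite operators of finite rank with
$\|W_i\|\le b$. Suppose that $\Gamma=\sum_i\E W_i$ satisfies $\tr\Gamma\le bd^C$ for a fixed $C$. Then,
w.o.p.,
\begin{align*}
\tfrac12\Gamma-b(\log d)^2I\preceq\sum_iW_i\preceq\tfrac32\Gamma+b(\log d)^2I.
\end{align*}
\end{lemma}
\begin{proof}
Put $\lambda=2b(\log d)^2$ and $Y_i=(\Gamma+\lambda I)^{-1/2}(W_i-\E W_i)(\Gamma+\lambda I)^{-1/2}$.
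Then $\|Y_i\|\le b/\lambda$ and $V\preceq(b/\lambda)\Gamma(\Gamma+\lambda I)^{-1}$.
By~\eqref{eq:bernstein} with $a=v=b/\lambda$, we have $\|\sum_iY_i\|\le1/2$ except with probability
$8(1+d^C)\exp(-\frac3{14}(\log d)^2)$. This norm bound is the assertion.
\end{proof}

\subsection{Asymptotic analysis of nonsymmetric Gram matrices}
Let $J\subset\{1,\ldots,n\}$. We call a random operator $Z=[z_i]_{i\in J}:\C^J\to\HH$ \emph{diffuse} if
\begin{itemize}
\item $z_i=f_i(g_i)$, where the $g_i\sim\NN_t$ are independent, $t\le2\Theta$, and the deterministic maps
$f_i:\R^d\to\HH$ are bounded by $C_0$ and $C_0$-Lipschitz for a fixed constant $C_0$;
\item $\E z_i=0$ for all $i$, and $\|\sum_i\E z_iz_i^*\|\le\eta$.
\end{itemize}
Any subset of the columns of a diffuse operator is again diffuse. Below, $\Pi_T$ denotes the
coordinate projector of $T\subset J$.

\begin{lemma}\label{lem:diffuse}
Let $Z$ be diffuse and let $B$ be a deterministic bounded operator from $\HH$ to a separable Hilbert
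space.
\begin{itemize}
\item[(i)] $\|BZ\|\lesssim\max_i(\E\|Bz_i\|^2)^{1/2}+\|B\|\sqrt\eta$. In particular, $\|Z\|\lesssim1$,
and $\|f^*Z\|\lesssim\|f\|\sqrt\eta$ for deterministic $f\in\HH$.
\item[(ii)] If $B$ maps into $\HH$, and $Z'$ is diffuse and independent of $Z$, then
$\|Z'^*BZ\|\lesssim\|B\|\sqrt\eta$.
\item[(iii)] The off-diagonal part of $Z^*Z$ has norm at most $\eta^{1/4}$ w.o.p.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $\|B\|=1$.

(i) Let $h$ be the right side. By~\eqref{eq:conc} and $\sqrt\eta\ge d^{-1/8}$, w.o.p.\
$\|Bz_i\|\le h$ for all $i$. Apply Lemma~\ref{lem:chernoff} to
$W_i=(Bz_i)(Bz_i)^*\mathbf 1_{\|Bz_i\|\le h}$, for which $b=h^2$, $\|\Gamma\|\le\eta\le h^2$ and
$\tr\Gamma\le nb$. The special cases are $B=I$ and $B=f^*$.

(ii) Let $C_i=\E z_iz_i^*$, so that $\|C_i\|\le\eta$ and $\tr C_i\le C_0^2$. We have
\begin{align*}
\E\bigl[\|Z'^*Bz_i\|^2\mid Z'\bigr]=\sum_jz_j'^*BC_iB^*z_j'.
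\end{align*}
The summands are independent and lie in $[0,C_0^2\eta]$, and their total mean is at most
$\eta\tr C_i\le C_0^2\eta$. The scalar case of Lemma~\ref{lem:chernoff} shows that the sum is
$\lesssim\eta$, for all $i$ simultaneously. Now apply (i), conditionally on $Z'$, to the operator
$Z'^*B$, whose norm is $\lesssim1$.

(iii) The off-diagonal part $O$ is four times the average of $\Pi_TZ^*Z\Pi_{J\setminus T}$ over all
$T\subset J$. For each $T$, the norm of this matrix is $\lesssim\sqrt\eta$ by (ii), and it never
exceeds $C_0^2n$. Jensen's inequality gives $\E\|O\|^q\le\eta^{q/3}$ for each fixed $q\ge1$ and large
$d$. Hence $\PP(\|O\|>\eta^{1/4})\le\eta^{q/12}$, with $q$ arbitrary.
\end{proof}

A square matrix $BZ$ need not have small norm, because a few of its columns may be large. The next
lemma shows that it is nevertheless close to a nilpotent matrix.

\begin{lemma}\label{lem:nilpotent}
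Let $Z$ be diffuse, and let $B:\HH\to\C^J$ be deterministic with norm at most a fixed constant. Then
$I+BZ$ is invertible w.o.p., and $\|(I+BZ)^{-1}\|\lesssim1$.
\end{lemma}
\begin{proof}
Put $N=BZ$ and $V_{ij}=\E|N_{ij}|^2$. Since $Z$ is diffuse, $\sum_jV_{ij}\le\|B\|^2\eta$ for each $i$.
Define deterministic sets
\begin{align*}
J_0=J,\qquad J_{r+1}=\Bigl\{j\in J_r:\sum_{i\in J_r}V_{ij}>\sqrt\eta\Bigr\}.
\end{align*}
Summing $V_{ij}$ over $J_r\times J_{r+1}$ gives $|J_{r+1}|\le\|B\|^2\sqrt\eta\,|J_r|$. As
$|J|\le d^{k+1}$, there is a constant $q$ such that $J_q=\emptyset$ for large $d$. Write
\begin{align*}
N=N_1+N_2,\qquad N_1=\sum_{r<q}\Pi_{J_r}N\,\Pi_{J_r\setminus J_{r+1}} .
\end{align*}
Every column of the $r$th summand has mean square norm at most $\sqrt\eta$, by the definition of
$J_{r+1}$. Lemma~\ref{lem:diffuse}(i) therefore gives $\|N_1\|\lesssim\eta^{1/4}$. It also gives
$\|N\|\lesssim1$, so $\|N_2\|\lesssim1$.

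For $j\in J_r\setminus J_{r+1}$, the $j$th column of $N_2$ vanishes on $J_r$. Thus $N_2$ is strictly
block triangular with at most $q$ diagonal blocks, and $N_2^q=0$. It follows that
$(I+N_2)^{-1}=\sum_{r<q}(-N_2)^r$ has norm $\lesssim1$. W.o.p.\ $\|(I+N_2)^{-1}N_1\|\le1/2$, and then
$\|(I+N)^{-1}\|\le2\|(I+N_2)^{-1}\|$.
\end{proof}

For a square matrix $\widehat A$, define
\begin{align}\label{eq:edge}
\operatorname{edge}(\widehat A)=\min\bigl\{\zeta\in\{0,\tfrac1d,\tfrac2d,\ldots,1\}:
s_{\min}(\widehat A-\zeta I)\le\eta^{1/8}\bigr\},
\end{align}
with the value $1$ if there is no such $\zeta$. The following theorem is the core of the upper bound.

\begin{theorem}\label{thm:asym}
Under Assumption~\ref{as:upper}, let $J\ne\emptyset$, and let $M:\C^J\to\HH$ be deterministic with
columns of norm at most one. Let $Z_+$ and $Z_-$ be independent diffuse operators on $\C^J$. Put
\begin{align*}
\mu=\lambda_{\min}(M^*M),\qquad\widehat A=(M+Z_+)^*(M+Z_-).
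\end{align*}
Then, for each fixed $c\in(0,1)$, we have $\mu-c\le\operatorname{edge}(\widehat A)\le\mu$ w.o.p.
\end{theorem}
\begin{proof}
Let $A=M^*M$, and note that $0\le\mu\le1$. Take a deterministic $\zeta\in\C$ with $|\zeta|\le2$ at
distance at least $h\in(0,1]$ from the spectrum of $A$. Put
\begin{align*}
T=(A-\zeta I)^{-1},\qquad N_-=TM^*Z_-,\qquad N_+=T^*M^*Z_+.
\end{align*}
Multiplying out verifies the identity
\begin{align}\label{eq:factor}
\widehat A-\zeta I=(I+N_+)^*(A-\zeta I)(I+N_-)+\Delta,\qquad\Delta=Z_+^*(I-MTM^*)Z_-.
\end{align}
Each eigenvalue $\lambda$ of $A$ satisfies $\lambda/|\lambda-\zeta|^2\le3/h^2$ and
$|1-\lambda/(\lambda-\zeta)|\le2/h$. By the singular value decomposition of $M$, the norms of $TM^*$,
$T^*M^*$ and $I-MTM^*$ are all at most $2/h$, however large $\|M\|$ is.
Lemma~\ref{lem:diffuse}(ii) gives $\|\Delta\|\lesssim\sqrt\eta/h$.

First let $\zeta<\mu-c$ be a grid point in~\eqref{eq:edge}, and take $h=c$. By
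Lemma~\ref{lem:nilpotent}, the product in~\eqref{eq:factor} has smallest singular value at least
$c(\log d)^{-C}$ w.o.p. Hence $s_{\min}(\widehat A-\zeta I)>\eta^{1/8}$ w.o.p. A union bound over the
grid proves the first inequality.

Next take $h=\eta^{1/4}$ and $\zeta=\mu+\ii h$, and let $v$ be a unit vector with $Av=\mu v$. By
Lemma~\ref{lem:diffuse}(i), $\|v^*N_\pm\|\lesssim\sqrt\eta/h=\eta^{1/4}$, so both norms are at most
one w.o.p. The composition of $I+N_-$ with the projector onto $v^\perp$ has a nontrivial kernel. Thus
there is a unit vector $y$ with $(I+N_-)y=\alpha v$, and $|\alpha|=|v^*y+v^*N_-y|\le2$.
By~\eqref{eq:factor},
\begin{align*}
\|(\widehat A-\zeta I)y\|\le h|\alpha|\,\|v+N_+^*v\|+\|\Delta\|\le4h+\|\Delta\|\lesssim\eta^{1/4}.
\end{align*}
The grid point $\lfloor d\mu\rfloor/d\le\mu$ lies within $h+1/d$ of $\zeta$, so it satisfies the
condition in~\eqref{eq:edge} w.o.p. This proves the second inequality.
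\end{proof}

\subsection{Proposed estimator for nearly singular cases}\label{sec:estimator}
For $d>8\Theta$ and $u\in[0,\Theta]$, define the deconvolved feature map
\begin{align*}
\psi_u(x)(\omega)=\exp\bigl(u\|\omega\|^2/d+\ii\omega^\top x\bigr),
\end{align*}
and let $D_u(x)=[\partial_1\psi_u(x),\ldots,\partial_d\psi_u(x)]$ be its Jacobian. With $a=1-4u/d$,
Gaussian integration gives
\begin{align}\label{eq:psi}
\psi_u(x)^*\psi_u(y)=a^{-d/2}e^{-\|x-y\|^2/(2a)},\qquad D_u(x)^*D_u(x)=a^{-d/2-1}I_d.
\end{align}
Hence $\|\psi_u(x)\|$ and $\|D_u(x)\|$ are bounded by a constant depending only on $\Theta$. The
characteristic function of $\NN_{2u}$ is $e^{-u\|\omega\|^2/d}$, so
\begin{align}\label{eq:unbiased}
\E\,\psi_u(s+g)=\phi(s)\qquad(g\sim\NN_{2u}).
\end{align}
Let $\mathcal U$ be the set of multiples of $1/(nd)$ in $[0,\Theta]$. Put $p=d^{-1+\delta/2}$ if
$k\ge1$, and $p=0$ if $k=0$. All random choices below are independent of the data and of each other.

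\vspace{10pt}
\noindent
[Proposed estimator]
\begin{itemize}
\item Put each index $i>\ell$ into a set $L$ with probability $p$, and into a set $J$ otherwise.
\item For each $u\in\mathcal U$, draw $w_i\sim\NN_u$ and form $x_i^\pm=x_i\pm w_i$ for $i>\ell$. Let
$\mathcal V_u$ be the span of $\phi(x_1),\ldots,\phi(x_\ell)$ and of the columns of $D_u(x_i^+)$,
$i\in L$. With $P_u$ the orthogonal projector onto $\mathcal V_u^\perp$, compute
\begin{align*}
\widehat A_u=\bigl[\psi_u(x_i^+)^*P_u\,\psi_u(x_j^-)\bigr]_{i,j\in J},\qquad
\widehat\mu_u=\operatorname{edge}(\widehat A_u).
\end{align*}
If $J=\emptyset$, set $\widehat\mu_u=1$.
\item Return
\begin{align}\label{eq:estimator}
\widetilde\theta=\min_{u\in\mathcal U}\bigl(u+t_k(\widehat\mu_u)\bigr),\qquad
\widetilde K_{ij}=\min\bigl\{1,\;e^{\chi_{ij}\widetilde\theta}[K(X)]_{ij}\bigr\}.
\end{align}
\end{itemize}

The term $u=0$ shows that $\widetilde\theta\le\Theta$. All the inner products involved are explicit
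Gaussian integrals, and $\widehat A_u$ is an off-diagonal block of a Schur complement in a Gram matrix
of order at most $n(d+2)$. The procedure thus consists of polynomially many operations on matrices of
polynomial size. It does not use $\varepsilon$.

For the analysis, fix $u\in\mathcal U$ with $u\le\theta$. Enlarging the probability space, write
$\xi_i=g_i+\xi_i'$ with independent $g_i\sim\NN_{\theta-u}$ and $\xi_i'\sim\NN_u$. Then
\begin{align}\label{eq:split}
x_i^\pm=(s_i+g_i)+(\xi_i'\pm w_i).
\end{align}
The vectors $\xi_i'+w_i$ and $\xi_i'-w_i$ are jointly Gaussian and uncorrelated. They are therefore
independent, each with law $\NN_{2u}$, and they are independent of $g_i$. Define
\begin{align*}
M_u=[P_u\phi(s_i+g_i)]_{i\in J},\qquad\mu_u=\lambda_{\min}(M_u^*M_u),
\end{align*}
with $\mu_u=1$ if $J=\emptyset$. In the next three lemmas, $c\in(0,1)$ is fixed and the estimates are
uniform in $u$.

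\begin{lemma}\label{lem:estimable}
We have $\mu_u-c\le\widehat\mu_u\le\mu_u$ w.o.p.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the $\sigma$-field generated by all the $g_i$, the set $L$, and the $x_i^+$ with
$i\in L$. It determines $J$, $P_u$ and $M_u$. We have $\widehat A_u=(M_u+Z_+)^*(M_u+Z_-)$, where
$Z_\pm$ has the columns
\begin{align*}
z_i^\pm=P_u\bigl(\psi_u(x_i^\pm)-\phi(s_i+g_i)\bigr)\qquad(i\in J).
\end{align*}
By~\eqref{eq:psi}, \eqref{eq:unbiased} and~\eqref{eq:split}, conditionally on $\mathcal F$, the
operators $Z_+$ and $Z_-$ are independent and meet all conditions for being diffuse, except possibly
the covariance bound. By Theorem~\ref{thm:asym}, it suffices to verify that bound on an
$\mathcal F$-measurable event of overwhelming probability.

Let $\Gamma_0=\sum_{i>\ell}\E[D_u(x_i^+)D_u(x_i^+)^*\mid g_i]$. The columns $z_i^\pm$ lie in
$\mathcal V_u^\perp$, and for a unit vector $f\in\mathcal V_u^\perp$, inequality~\eqref{eq:poincare}
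gives
\begin{align}\label{eq:cov}
\sum_{i\in J}\E\bigl[|f^*z_i^\pm|^2\mid\mathcal F\bigr]\le\frac{2\Theta}{d}f^*\Gamma_0f.
\end{align}
If $k=0$, this is at most $Cn/d\le Cd^{-\delta}\le\eta$. If $k\ge1$, apply Lemma~\ref{lem:chernoff},
conditionally on the $g_i$, to $W_i=\mathbf 1_{i\in L}D_u(x_i^+)D_u(x_i^+)^*$. Here $b$ is a constant,
$\Gamma=p\Gamma_0$ and $\tr\Gamma\le bnd$. Thus, w.o.p., every unit $f\in\mathcal V_u^\perp$ satisfies
\begin{align*}
0=\sum_if^*W_if\ge\frac p2f^*\Gamma_0f-b(\log d)^2.
\end{align*}
This event belongs to $\mathcal F$. On it, \eqref{eq:cov} is at most
$Cd^{-\delta/2}(\log d)^2\le\eta$.
\end{proof}

The next lemma bounds a smallest eigenvalue after a random perturbation of arbitrary vectors, in the
spirit of smoothed analysis~\cite{BCMV}. Its proof follows the treatment of the high degree part of a
kernel in~\cite{MMM}.

\begin{lemma}\label{lem:floor}
We have $\mu_u\ge F_k(\theta-u)-c$ w.o.p.
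\end{lemma}
\begin{proof}
If $k=0$, then $L$ is empty. If $k\ge1$, then $|L|\le\frac32np+(\log d)^2$ w.o.p.\ by
Lemma~\ref{lem:chernoff}. In both cases, $\dim\mathcal V_u\le\ell+d|L|\le\eta d^{k+1}$ w.o.p. This time,
condition only on $L$ and on the $x_i^+$ with $i\in L$, assuming this bound and $J\neq\emptyset$. Then
$\mathcal V_u$ is fixed, while the $g_i$ with $i\in J$ are still independent with law $\NN_{\theta-u}$.

Let $\Sigma_i=\E\,\phi(s_i+g_i)\phi(s_i+g_i)^*$. The operator $\sum_{i\in J}\Sigma_i$ has trace at
most $n$, so at most $n/\eta$ of its eigenvalues exceed $\eta$. Let $\mathcal W$ be spanned by the
corresponding eigenvectors, the means $\E\phi(s_i+g_i)$ for $i\in J$, and $\mathcal V_u$. Then
$\dim\mathcal W\le3\eta d^{k+1}$. If $Q$ projects onto $\mathcal W^\perp$, the operator
$Z=[Q\phi(s_i+g_i)]_{i\in J}$ is diffuse by construction. Since $Q\preceq P_u$, we have
$M_u^*M_u\succeq Z^*Z$. Lemma~\ref{lem:diffuse}(iii) and~\eqref{eq:conc} now give, w.o.p.,
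\begin{align*}
\mu_u\ge\min_{i\in J}\|z_i\|^2-\eta^{1/4}\ge\min_{i\in J}\tr(Q\Sigma_i)-o(1).
\end{align*}
Finally, $\tr((I-Q)\Sigma_i)$ is at most the sum of the $\dim\mathcal W$ largest eigenvalues of
$\Sigma_i$. By Lemma~\ref{lem:spectrum},
$\tr(Q\Sigma_i)\ge F_k(\theta-u)-3\eta\Theta^{k+1}-o(1)$.
\end{proof}

\begin{lemma}\label{lem:true}
Let $u$ be the largest element of $\mathcal U$ with $u\le\theta$. Then $\PP(\mu_u\le\nu(S)+c)\to1$.
\end{lemma}
\begin{proof}
Let $v$ attain the minimum in~\eqref{eq:nu}, and let $v_J$ be its restriction to $J$. Since $P_u=P_uP$
and $\phi$ is $1$-Lipschitz,
\begin{align*}
\sqrt{\mu_u}\,\|v_J\|\le\|M_uv_J\|\le\sqrt{\nu(S)}+\Bigl\|\sum_{i\in L}v_iP\phi(s_i)\Bigr\|
+\Bigl(\sum_{i>\ell}\|g_i\|^2\Bigr)^{1/2}.
\end{align*}
The second term on the right has mean square at most $p^2\nu(S)+p(1-p)\le p$. The third has mean
square at most $n(\theta-u)\le1/d$. Also, $\E(1-\|v_J\|^2)=p$. Since $p\to0$, Markov's inequality
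completes the proof.
\end{proof}

These lemmas yield an error bound that holds for every configuration of signals.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:model} and~\ref{as:upper} hold, and fix $c>0$. With probability tending to one,
uniformly in $S$ and $\theta$, the estimators~\eqref{eq:estimator} satisfy
\begin{gather}
\theta-c\le\widetilde\theta\le\theta+t_k(\nu(S))+c,\label{eq:thetabound}\\
e^{-t_k(\nu(S))}\widetilde K_{ij}-c\le[K(S)]_{ij}\le\widetilde K_{ij}+c\qquad(1\le i,j\le n).
\label{eq:Kbound}
\end{gather}
In particular, both estimators are consistent whenever $\nu(S)\to0$.
\end{theorem}
\begin{proof}
By uniform continuity, choose $c'\in(0,1)$ with $t_k(\varepsilon+2c')\le t_k(\varepsilon)+c$ for all
$\varepsilon\ge0$. The set $\mathcal U$ has polynomial size. Hence Lemmas~\ref{lem:estimable}
and~\ref{lem:floor} show that, w.o.p., $F_k(\theta-u)\le\widehat\mu_u+2c'$ for all $u\in\mathcal U$
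with $u\le\theta$. For such $u$,
\begin{align*}
\theta\le u+t_k(\widehat\mu_u+2c')\le u+t_k(\widehat\mu_u)+c.
\end{align*}
For $u>\theta$, this inequality is trivial. Thus $\widetilde\theta\ge\theta-c$. For the $u$ of
Lemma~\ref{lem:true}, we have $\widehat\mu_u\le\mu_u\le\nu(S)+c'$ with probability tending to one. This
gives the other half of~\eqref{eq:thetabound}.

The diagonal entries of $\widetilde K$ equal one. For $i\ne j$, Proposition~\ref{prop:bias} and
$\widetilde\theta\le\Theta$ give
\begin{align*}
\widetilde K_{ij}=\min\bigl\{1,\;e^{\chi_{ij}(\widetilde\theta-\theta)}[K(S)]_{ij}\bigr\}+o(1)
\end{align*}
w.o.p., uniformly in $i$ and $j$. As $\chi_{ij}$ and $[K(S)]_{ij}$ lie in $[0,1]$, we
obtain~\eqref{eq:Kbound} from~\eqref{eq:thetabound} with a smaller $c$.
\end{proof}

\subsection{Exact limit of the minimax risk}
The bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} match, including the constants.

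\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model}, \ref{as:lower} and~\ref{as:upper}, for each fixed $\varepsilon\ge0$,
\begin{align*}
\lim_{d\to\infty}R_d^{K}(\varepsilon)=\frac{1-e^{-t_k(\varepsilon)}}{2},\qquad
\lim_{d\to\infty}R_d^{\theta}(\varepsilon)=\frac{t_k(\varepsilon)}{2}.
\end{align*}
Moreover, every estimator with $r_d(\widehat K,0)\to0$ has
$\liminf_{d}r_d(\widehat K,\varepsilon)\ge1-e^{-t_k(\varepsilon)}$, and the single estimator
$\widetilde K$ attains this value for every $\varepsilon\ge0$.
\end{theorem}
\begin{proof}
Write $t=t_k(\varepsilon)$. The lower bounds are trivial for $\varepsilon=0$. For $\varepsilon>0$, they
follow from Theorem~\ref{thm:lower}, since $r_d(\cdot,0)\le r_d(\cdot,\varepsilon)$.

If $\nu(S)\le\varepsilon$, then on the event of Theorem~\ref{thm:upper} the three estimators
\begin{align*}
\frac{1+e^{-t}}2\widetilde K,\qquad\widetilde\theta-\frac t2,\qquad\widetilde K
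\end{align*}
have errors at most $\frac12(1-e^{-t})+c$, $\frac t2+c$ and $1-e^{-t}+c$, respectively. The errors are
bounded by constants outside this event, and $c>0$ is arbitrary. This proves the upper bounds.
\end{proof}

Thus consistency in the exactly singular case costs precisely a factor of two in the nearly singular
case. Since $F_k(t)\sim t^{k+1}/(k+1)!$ as $t\to0$, both limiting minimax risks are asymptotic to
$\frac12((k+1)!\,\varepsilon)^{1/(k+1)}$ as $\varepsilon\to0$. For example, with $\Theta=1$ and
$\varepsilon=10^{-4}$, the limit of $R_d^K(\varepsilon)$ is approximately $0.00005$, $0.007$, $0.04$ and
$0.10$ for $k=0,1,2,3$.

We can now say exactly how fast $n$ may grow if $\nu(S)\to0$ is the only information on the signals.

\begin{corollary}\label{cor:poly}
Under Assumption~\ref{as:model}, we have $R_d^K(\varepsilon_d)\to0$ for every nonnegative sequence
$\varepsilon_d\to0$ if and only if
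\begin{align*}
\limsup_{d\to\infty}\frac{\log n}{\log d}<\infty.
\end{align*}
\end{corollary}
\begin{proof}
If the upper limit is finite, Assumption~\ref{as:upper} holds for some $k$, and
Theorem~\ref{thm:upper} gives $r_d(\widetilde K,\varepsilon_d)\to0$. Otherwise, pass to a subsequence
on which $\log n/\log d\to\infty$. Along it, Assumption~\ref{as:lower} holds for every $k$. For each
$\varepsilon>0$, we have $t_k(\varepsilon)=\Theta$ for large $k$, so Theorem~\ref{thm:lower} gives
$\liminf R_d^K(\varepsilon)\ge(1-e^{-\Theta})/2$. A diagonal choice produces $\varepsilon_d\to0$ with
the same lower bound along the subsequence.
\end{proof}

\begin{remark}\label{rem:example}
For growing $n$, the condition $\nu(S)\to0$ does not force two signals to be close. Let $n\to\infty$ be
polynomial in $d$, and put $d'=\lceil\exp\sqrt{\log n}\,\rceil$. Draw the signals independently from
$N(0,\Theta I_{d'}/d')$ in a subspace of dimension $d'$. Lemma~\ref{lem:gauss} applies in dimension $d'$
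for every $k$, so $\nu(S)\to0$ in probability. Yet all squared distances between distinct signals tend
to $2\Theta$, because $\log n=o(d')$. Furthermore, \eqref{eq:nu} shows that appending signals cannot
increase $\nu(S)$. The proposed estimator therefore remains consistent when such a configuration is
hidden among polynomially many arbitrary signals.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For isotropic Gaussian noise of a common bounded level, we have found how far the rank deficiency
principle of~\cite{Aishima} extends. A vanishing smallest eigenvalue of the Schur complement suffices
for consistent recovery of the kernel matrix exactly when the sample size is polynomially bounded.
For $d^k\ll n\le d^{k+1-\delta}$, an eigenvalue bound $\varepsilon$ leaves a minimax error of
$(1-e^{-t_k(\varepsilon)})/2$ in the limit.

The exact risk at the transitions, such as $n\asymp d^k$ with $k\ge1$, remains open. There our bounds
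place it between the values for $k-1$ and $k$. Also, our upper bound holds in probability and in mean,
and it uses the Gaussian law to split the observations. For fixed $n$, the result of~\cite{Aishima}
holds almost surely and for more general noise.

\end{document}
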